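\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsmath,amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\headers{A Short Convergence Proof for the abc-PSI}{}
\title{A Short Convergence Proof for the Augmented Backward-Corrected Projector Splitting Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical low-rank training saves memory by optimizing the weights of a neural network in factorized form. Kusch, Schotth\"ofer, and Walter proposed a projector splitting integrator for this task and stated that, under Robbins--Monro learning rates, its projected gradient tends to zero in mean square along a subsequence. We prove this theorem in a few lines, by observing that projecting a gradient onto the augmented basis does not change its tangential part. The proof needs no separate descent theorem and avoids an incorrect identity in the original argument. The same lemma gives a short proof of the robust error bound. The original argument treats the loss as one function throughout training. When batches are resampled, we show that the conclusion must refer to the full loss. We prove it in that form for separate batches in the two substeps, and for a shared batch if the retained singular values stay away from zero.
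\end{abstract}

\begin{keywords}
Dynamical Low-Rank Training, Projector Splitting Integrator, Stochastic Gradient Descent, Robust Error Bound
\end{keywords}

\begin{AMS}
68T07, 65L20, 65L70, 90C26
\end{AMS}

\section{Introduction}

The weight matrices of large neural networks are expensive to store and to train, and low-rank factorization is a common remedy. Dynamical low-rank training \cite{lottery} computes the factors by applying dynamical low-rank approximation \cite{koch} to the gradient flow of the loss. Since the low-rank manifold is strongly curved where singular values are small, this calls for special time integrators. The two main families are projector splitting integrators (PSI) \cite{lubich,kieri} and basis-update \& Galerkin (BUG) integrators, see, e.g., \cite{ceruti}. For training methods of BUG type, convergence with stochastic gradients is studied in \cite{hnatiuk,geolora}.

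Kusch, Schotth\"ofer, and Walter \cite{ksw} added a basis augmentation to the backward-corrected PSI of \cite{bachmayr}. The resulting \emph{augmented backward-corrected PSI} (abc-PSI) needs only one QR decomposition per step. Their main result \cite[Theorem~5.9]{ksw} states that the projected gradient tends to zero in mean square along a subsequence.\footnote{The abstract of a later version (KITopen record 1000196103) speaks of convergence in probability along a subsequence, which follows by Markov's inequality. Only the abstracts of that version and of \cite{hnatiuk} were available to us. All numbering and comparisons refer to the arXiv version of \cite{ksw}.} The proof passes through a quadratic upper bound for the loss, a descent theorem, and a telescoping sum. It then identifies the search direction with the projected gradient by computing its tangential and normal parts. This identification is valid for the method of \cite{geolora}, but it fails for the abc-PSI.

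In this work, we show that the normal part need not be computed at all. The search direction has the projected gradient as its tangential part and is therefore at least as long. Together with the mean value theorem and the usual summation for gradient methods \cite{bottou}, this proves the theorem under its original hypotheses. We also settle what can be concluded in several settings where the batch changes between iterations, a dependence that the notation of \cite{ksw} suppresses, and we shorten the proof of the robust error bound \cite[Theorem~5.6]{ksw}. No result of \cite{ksw} or of the low-rank literature is used in the proofs.

We fix notation in \cref{sec:background} and recall the method in \cref{sec:method}. The proof of the convergence theorem is contained in \cref{sec:lemma,sec:conv}. Resampled batches and robustness are treated afterwards, in \cref{sec:batches,sec:robust}.

\section{Background and Notation}\label{sec:background}

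\subsection{Neural Network Training}
As in \cite{ksw}, we consider one weight matrix $W\in\R^{m\times n}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $e_i$ for the unit vectors. A random batch $\xi$ from a finite data set defines a batch loss $\ell_\xi$, and $\mathcal L=\E_\xi[\ell_\xi]$ is the full loss. The analysis in \cite{ksw} uses a single function $\ell$ in the update, in the telescoping sum, and in the conclusion. We follow this convention except in \cref{sec:batches} and the appendix. The function $\ell$ may be the full loss or a randomly drawn batch loss.

\subsection{Dynamical Low-Rank Approximation}
Let $Y\in\R^{m\times n}$ have rank $r$, and let the columns of $U$ and $V$ be orthonormal bases of its column and row spaces. The orthogonal projector onto the tangent space of the rank-$r$ matrices at $Y$ is
\begin{equation}\label{eq:P}
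P(Y)Z=UU^\top Z(I-VV^\top)+ZVV^\top .
\end{equation}
Equivalently, $Z-P(Y)Z=(I-UU^\top)Z(I-VV^\top)$. The first-order optimality condition on this manifold is $P(Y)\nabla\ell(Y)=0$.

\section{The Method: One Step of the abc-PSI}\label{sec:method}

Fix an initial value $Y_0$. Given $Y_t=K_tV_t^\top$, where $V_t$ has orthonormal columns, and a learning rate $h_t>0$, the abc-PSI \cite[Algorithm~4.1]{ksw} computes
\begin{subequations}\label{eq:method}
\begin{align}
\widetilde K_t&=K_t-h_tG_tV_t &&\text{($K$-step)},\\
\widehat U_t&=\operatorname{ortho}([K_t,\widetilde K_t]) &&\text{(augmentation)},\\
L_t&=Y_t^\top\widehat U_t-h_tH_t^\top\widehat U_t &&\text{($L$-step)}.
\end{align}
\end{subequations}
Here $G_t=H_t=\nabla\ell(Y_t)$. We name the two gradient evaluations separately for later use. The matrix $\widehat U_t$ is the orthonormal factor of a QR decomposition, and all we use is that its range contains the columns of $K_t$ and $\widetilde K_t$. The next iterate $Y_{t+1}$ is a truncated singular value decomposition of $\widehat Y_{t+1}=\widehat U_tL_t^\top$. We abbreviate
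\[
P_t=P(Y_t),\qquad Q_t=\widehat U_t\widehat U_t^\top,\qquad \eta_t=\|Y_{t+1}-\widehat Y_{t+1}\| .
\]
The orthogonal projector $Q_t$ fixes $K_t$ and hence $Y_t$, so that
\begin{equation}\label{eq:step}
\widehat Y_{t+1}=Y_t-h_tQ_tH_t .
\end{equation}

\section{Convergence and robustness properties}

\subsection{Assumptions}
We keep the labels of \cite{ksw}. Convergence requires only (A2) and (A3).
\begin{itemize}
\item[(A1)] The initial value $W_0$ of the full-rank gradient flow satisfies $\|Y_0-W_0\|\le\delta$.
\item[(A2)] $\|\nabla\ell(X)-\nabla\ell(Z)\|\le c_l\|X-Z\|$ for all $X,Z$, with $c_l>0$.
\item[(A3)] $\|\nabla\ell(Z)\|\le B$ for all $Z$.
\item[(A4)] $\|\nabla\ell(Y_t)-P_t\nabla\ell(Y_t)\|\le\epsilon$ for all $t$.
\end{itemize}

\subsection{The augmented basis and the tangent space}\label{sec:lemma}
The tangential part of a matrix $Z$ depends only on $U^\top Z$ and $ZV$. For $Z=G_t$, multiplication by $Q_t$ changes neither.

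\begin{lemma}[Preservation of the tangential part]\label{lem:key}
For any matrix $G_t$ in \eqref{eq:method},
\[
P_t(Q_tG_t)=P_tG_t=Q_t(P_tG_t).
\]
\end{lemma}
\begin{proof}
The projector $Q_t$ fixes $K_t$ and $(K_t-\widetilde K_t)/h_t=G_tV_t$. The bases $U$ and $V$ of $Y_t$ lie in the ranges of $K_t$ and $V_t$. Hence $Q_tU=U$, $U^\top Q_t=U^\top$, and $Q_tG_tV=G_tV$. Inserting these relations into \eqref{eq:P} gives both equalities.
\end{proof}

The second equality is also noted in \cite{ksw}, and it is familiar from augmented BUG integrators \cite{ceruti,hauck}. The convergence theorem uses only the first.

\subsection{Convergence of the abc-PSI}\label{sec:conv}
We now prove \cite[Theorem~5.9]{ksw}.

\begin{theorem}[Convergence of the abc-PSI]\label{thm:main}
Let $\ell\ge0$ satisfy {\rm(A2)} and {\rm(A3)}, and suppose that
\begin{equation}\label{eq:hyp}
\sum_t h_t=\infty,\qquad \sum_t h_t^2<\infty,\qquad \sum_t\E[\eta_t]\le D<\infty .
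\end{equation}
Then the iterates of the abc-PSI satisfy
\[
\liminf_{t\to\infty}\E\big[\|P(Y_t)\nabla\ell(Y_t)\|^2\big]=0 .
\]
\end{theorem}
\begin{proof}
Put $g_t=\nabla\ell(Y_t)$. By \eqref{eq:step} and the mean value theorem, $\ell(\widehat Y_{t+1})-\ell(Y_t)=-h_t\langle\nabla\ell(Z),Q_tH_t\rangle$ for some $Z$ with $\|Z-Y_t\|\le h_tB$. By (A2), replacing $\nabla\ell(Z)$ with $g_t$ costs at most $c_lB^2h_t^2$. By (A3), the truncation costs at most $B\eta_t$. Thus
\[
\ell(Y_{t+1})\le\ell(Y_t)-h_t\langle g_t,Q_tH_t\rangle+c_lB^2h_t^2+B\eta_t .
\]
Taking expectations, summing, and using $\ell\ge0$, we obtain for every $T$
\begin{equation}\label{eq:sum}
\sum_{t<T}h_t\,\E\langle g_t,Q_tH_t\rangle\le C:=\E[\ell(Y_0)]+c_lB^2\sum_th_t^2+BD .
\end{equation}
Since $G_t=H_t=g_t$, \cref{lem:key} gives
\[
\langle g_t,Q_tH_t\rangle=\|Q_tg_t\|^2\ge\|P_t(Q_tg_t)\|^2=\|P_tg_t\|^2 .
\]
Hence $\sum_th_t\E\|P_tg_t\|^2\le C$, and the claim follows from $\sum_th_t=\infty$.
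\end{proof}

\begin{remark}
The proof in \cite{ksw} asserts that $Q_tg_t=P_tg_t$. This fails for $m=n=2$, $Y_t=e_1e_1^\top$, and $g_t=e_2(e_1+e_2)^\top$, where $Q_t=I$ but $P_tg_t=e_2e_1^\top$.
\end{remark}

\subsection{Resampled batches}\label{sec:batches}
Suppose that step $t$ uses a new batch $\xi_t$. The telescoping sum in \cite{ksw} then identifies $\E[\ell_{\xi_t}(Y_{t+1})]$ with $\E[\ell_{\xi_{t+1}}(Y_{t+1})]$. Whenever these numbers agree, the proof of \cref{thm:main} applies unchanged. In general they differ, and the conclusion is false for the batch gradient.

\begin{remark}\label{rem:false}
Draw $\ell_1(W)=1+\sin W_{11}$ or $\ell_2(W)=1+\cos W_{11}$ with equal probability, and let $Y_0=\pi e_1e_1^\top$ and $h_t\le1$. Then $Y_t=y_te_1e_1^\top$ without truncation error, and $y_{t+1}$ equals $y_t-h_t\cos y_t$ or $y_t+h_t\sin y_t$. Both maps are nondecreasing and send $[\pi,3\pi/2]$ into itself. Thus $y_t\neq0$ and
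\[
\E\|P_t\nabla\ell_{\xi_t}(Y_t)\|^2=\tfrac12\E[\cos^2y_t+\sin^2y_t]=\tfrac12\qquad\text{for all }t.
\]
\end{remark}

The quantity to control is therefore $P(Y_t)\nabla\mathcal L(Y_t)$, in agreement with the optimality criterion in \cite[Section~3]{ksw}. Some care is needed because $Q_t$ depends on the batch, which is a known source of bias in subspace methods \cite{he}. Part (b) below controls this bias by a version of the curvature estimate \cite[Lemma~4.1]{wei}, which we derive directly.

\begin{theorem}[Convergence with resampled batches]\label{thm:batches}
Let all $\ell_\xi\ge0$ satisfy {\rm(A2)} and {\rm(A3)}, and let \eqref{eq:hyp} hold. Let $G_t$ and $H_t$ be batch gradients at $Y_t$, where each batch is drawn independently of everything computed before. Assume that either
\begin{itemize}
\item[\rm(a)] the $K$-step and the $L$-step each draw their own batch, or
\item[\rm(b)] they share a batch, and the nonzero singular values of $Y_1,Y_2,\dots$ are bounded below by a constant $s>0$.
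\end{itemize}
Then $\liminf_{t\to\infty}\E\big[\|P(Y_t)\nabla\mathcal L(Y_t)\|^2\big]=0$.
\end{theorem}
\begin{proof}
The full loss inherits (A2) and (A3), and the only property of $H_t$ used for \eqref{eq:sum} was $\|H_t\|\le B$. So \eqref{eq:sum} holds with $\mathcal L$ in place of $\ell$ and $g_t=\nabla\mathcal L(Y_t)$. Since $G_t$ has mean $g_t$ given $Y_t$, we also have $\E\|P_tg_t\|^2=\E\langle g_t,P_tG_t\rangle$.

(a) Given $Y_t$ and $Q_t$, the mean of $H_t$ is $g_t$. Thus $\E\langle g_t,Q_tH_t\rangle=\E\|Q_tg_t\|^2$, and \eqref{eq:sum} yields $\liminf_t\E\|Q_tg_t\|^2=0$. The claim follows because, by \cref{lem:key},
\[
\E\|P_tg_t\|^2=\E\langle Q_tg_t,P_tG_t\rangle\le B\big(\E\|Q_tg_t\|^2\big)^{1/2}.
\]

(b) Let $\Delta=\widehat Y_{t+1}-Y_t=-h_tQ_tG_t$, and let $U,V$ be the bases of $Y_t$. As a truncated singular value decomposition, $Y_{t+1}$ equals $\widehat Y_{t+1}Y_{t+1}^\dagger\widehat Y_{t+1}$, where the pseudoinverse $Y_{t+1}^\dagger$ has spectral norm at most $1/s$. Since $(I-UU^\top)Y_t=0=Y_t(I-VV^\top)$,
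\[
\|(I-P_t)Y_{t+1}\|=\|(I-UU^\top)\,\Delta\, Y_{t+1}^\dagger\,\Delta\,(I-VV^\top)\|\le B^2h_t^2/s .
\]
By \cref{lem:key} and $P_tY_t=Y_t$, it follows that
\[
h_t\|Q_tG_t-P_tG_t\|=\|(I-P_t)\Delta\|=\|(I-P_t)\widehat Y_{t+1}\|\le\eta_t+B^2h_t^2/s .
\]
Replacing $Q_tH_t=Q_tG_t$ with $P_tG_t$ in \eqref{eq:sum} therefore gives
\[
\sum_th_t\E\|P_tg_t\|^2\le C+BD+\frac{B^3}{s}\sum_th_t^2<\infty,
\]
which proves the claim.
\end{proof}

\begin{remark}\label{rem:floor}
The truncation itself provides lower bounds of the kind needed in (b). If $r$ is the smallest rank with $\sum_{i>r}\sigma_i^2\le\vartheta^2$, then $r=0$ or $n\sigma_r^2\ge\sum_{i\ge r}\sigma_i^2>\vartheta^2$. For a fixed tolerance $\vartheta>0$, the condition thus holds automatically with $s=\vartheta/\sqrt n$. For the relative tolerance $\vartheta=\tau\|\widehat Y_{t+1}\|$ of \cite[Algorithm~4.1]{ksw}, it holds if the iterates stay a fixed distance from the zero matrix. \Cref{app:example} shows that the condition cannot be omitted if every valid QR decomposition is admitted.
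\end{remark}

\subsection{Robustness of the abc-PSI}\label{sec:robust}
We return to a single loss $\ell$ and take $h_t=h$. The error bound in \cite{ksw} is stated for the variant whose substeps solve
\[
\dot K=-\nabla\ell(KV_t^\top)V_t,\quad K(0)=K_t,\qquad
\dot L=-\nabla\ell(\widehat U_tL^\top)^\top\widehat U_t,\quad L(0)=Y_t^\top\widehat U_t
\]
exactly on $[0,h]$. This variant is again of the form \eqref{eq:method}, with $G_t$ and $H_t$ the time averages of $\nabla\ell$ along the curves $KV_t^\top$ and $\widehat U_tL^\top$. We can thus treat both variants at once and estimate the global error directly.

\begin{theorem}[Robust error bound of the abc-PSI]\label{thm:robust}
Assume {\rm(A1)--(A4)} and $\eta_t\le\vartheta$ for all $t$. Let $\dot W=-\nabla\ell(W)$ with $W(0)=W_0$. Then both variants satisfy
\[
\|Y_t-W(th)\|\le e^{c_lth}\,\delta+\frac{e^{c_lth}-1}{c_l}\Big(\epsilon+3c_lBh+\frac{\vartheta}{h}\Big).
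\]
\end{theorem}
\begin{proof}
Let $g_t=\nabla\ell(Y_t)$ and $d_t=\|Y_t-W(th)\|$. Write $W(th+h)=W(th)-hF_t$, where $F_t$ is the time average of $\nabla\ell(W)$ over the step. All three curves move with speed at most $B$, and those of the substeps start at $Y_t$. By (A2),
\[
\|G_t-g_t\|\le c_lBh,\qquad\|H_t-g_t\|\le c_lBh,\qquad\|F_t-g_t\|\le c_l(d_t+Bh).
\]
By \cref{lem:key}, $P_tG_t$ is fixed by $Q_t$, so it is no closer to $g_t$ than $Q_tg_t$ is. With (A4),
\[
\|g_t-Q_tg_t\|\le\|g_t-P_tG_t\|\le\epsilon+c_lBh .
\]
Hence $\|Q_tH_t-F_t\|\le\epsilon+3c_lBh+c_ld_t$, and \eqref{eq:step} gives
\[
d_{t+1}\le(1+c_lh)\,d_t+h(\epsilon+3c_lBh)+\vartheta .
\]
Summing the geometric series and using $d_0\le\delta$ proves the bound.
\end{proof}

Comparison with an element spanned by the augmented basis is a known device for BUG integrators, see, e.g., \cite[Lemma~2]{hauck}. The statement in \cite{ksw} omits the factor in front of $\epsilon+\vartheta/h$, but some such factor is necessary. For $\ell(W)=\epsilon(1+\sin W_{33})$, $Y_0=W_0=e_1e_1^\top$, and $\widehat U_t=[e_1,e_2]$, the iterates do not move, and the error at a fixed time $T$ is $\epsilon T+O(\epsilon^3)$ for every $h$.

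\subsection{Discussion}
Both the convergence theorem and the robust error bound of the abc-PSI follow from \cref{lem:key} by elementary estimates that do not involve singular values. The same holds for convergence with separate batches in the two substeps. One case is left undecided here: a shared, resampled batch with a relative tolerance, when the iterates approach the zero matrix and a particular QR routine is prescribed. By \cref{app:example}, a convergence proof for that case would need more than the range property of $\widehat U_t$, which is all that is used here or in \cite{ksw}.

\appendix
\section{A shared batch near the zero matrix}\label{app:example}
This example shows that \cref{thm:batches}(b) fails without the bound on the singular values. It is not used in any proof. It relies on the nonuniqueness of the QR decomposition of a rank-deficient matrix, and it chooses the free column depending on the batch.

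Let $m=n=4$, and draw $j\in\{1,2,3\}$ uniformly in each step. Set
\[
\ell_j(W)=\varphi(\langle A_j,W\rangle),\qquad A_j=\operatorname{diag}(1,1,1,0)-2e_je_j^\top,
\]
where $\varphi\ge0$ is smooth with compact support and $\varphi(x)=x+5$ on $[-4,4]$. Let $Y_0=e_1e_1^\top$ and $h_t=2^{-k}$ for $2^k\le t+1<2^{k+1}$, so that $\sum_th_t=\infty$ and $\sum_th_t^2=2$.

If $Y_t=y_te_ie_i^\top$ with $i\le3$ and $V_t=e_i$, then $K_t$ and $\widetilde K_t$ are multiples of $e_i$. We may therefore take $\widehat U_t=[e_i,e_j]$ if $\widetilde K_t=0$ and $j\ne i$, and $\widehat U_t=[e_i,e_4]$ otherwise. In both cases $\widehat Y_{t+1}$ has the same form as $Y_t$, so $\eta_t=0$ for every relative tolerance $\tau<1$.

Let $\nu$ be the first index with $y_\nu>4$. By induction, for $t<\nu$ the number $y_t$ is a positive integer multiple of $h_t$, and
\[
y_{t+1}=\max\{y_t+h_t\zeta_t,\,h_t\},
\]
where $\zeta_t=1$ if $j=i$ and $\zeta_t=-1$ otherwise. Since $\zeta_t$ has conditional mean $-1/3$, the conditional mean of $y_{t+1}^2$ is at most $y_t^2+2h_t^2$. Hence $\E[y_{\min(t,\nu)}^2]\le5$ for all $t$, and $\nu$ is finite with probability at most $5/16$. If $\nu=\infty$, then $\nabla\mathcal L(Y_t)=\frac13\operatorname{diag}(1,1,1,0)$ and $\|P_t\nabla\mathcal L(Y_t)\|=\frac13$ for all $t$. Consequently,
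\[
\E\|P_t\nabla\mathcal L(Y_t)\|^2\ge\frac{11}{16}\cdot\frac19\qquad\text{for all }t .
\]

\end{document}
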